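# The fastest way to take turns in primal–dual potential reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game behind Ye's potential reduction algorithm for linear programming. A primal and a dual player move one at a time, and neither may increase

$$\phi(x,s)=(n+\sqrt n)\ln(x^Ts)-\sum_{j=1}^n\ln(x_js_j).$$

When the cost of computing a move is not counted, we find the fastest play on every strictly feasible program with nonconstant objectives. It never reduces the potential at all. From a central pair, it divides the gap by $2^L$ in $O(\sqrt n\,\ln(1+\sqrt L/n^{1/4}))$ turns. This bound is tight on every program formed by joining a linear program with its dual, where best responses and Ye's primal algorithm need $\Omega(\sqrt nL)$ steps. We also give an algorithm that uses one projection per iteration and keeps Ye's constant reduction and $O(\sqrt nL)$ iteration bound. If both sets of the optimal partition have more than $\sqrt n$ elements, it converges superlinearly, with the highest order that any play can have.

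*Key words:* Linear programming, potential functions, primal and dual, potential games, superlinear convergence.

## 1. Introduction

The primal–dual potential function is due to Tanabe [14] and Todd and Ye [17]. Ye [20] showed that one projection always lets either the primal or the dual solution reduce it by a constant, which gives an $O(\sqrt nL)$-iteration algorithm. Freund [5] and Gonzaga [6] analyzed related methods that update one side at a time. Kojima et al. [8] moved both sides together. Todd [16] surveys the subject.

Bertsimas and Luo [3] constructed programs on which several such algorithms need $\Omega(\sqrt nL)$ iterations, even with line searches. Superlinear convergence is known for other designs. These include path-following methods (Ye et al. [21], Nesterov and Tunçel [11]) and potential-based methods that move both sides together (Tunçel [18], Tütüncü [19]).

Ye [20, Section 7] interprets his algorithm as a game between two players, and expects larger reductions of the potential to give faster convergence. In later terminology it is a potential game [10]. This suggests a question that we have not found in the literature: **how many turns do the players need, and how should they play?**

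In this paper, we show that the players should not minimize the potential. Each should optimize its own linear objective, using the potential only as a constraint. We call this the *leapfrog play*. On every program, no play with the same start and first mover has a smaller gap after any number of turns (Theorem 1). From a central pair, it divides the gap by $2^L$ in

$$O\big(\min\{n^{1/4}\sqrt L,\ \sqrt n\ln(1+L)\}\big)$$

turns (Theorem 2). The best earlier bound we know for this number is $O(\sqrt nL)$.

We also determine the limiting rates. Let $n_B$ and $n_N$ be the sizes of the two sets of the optimal partition, and put

$$q=(1+\sqrt n/n_B)(1+\sqrt n/n_N).$$

On every fixed program satisfying the assumptions of Section 2, Theorems 3–5 give the following.

| Method | $\ln(1/\text{gap})$ after $k$ steps |
|---|---|
| Best responses | $(\frac12+o(1))\,k\ln q$ |
| Ye's primal algorithm | at most $3k\ln q+O(1)$ |
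| Any play | at most $O(q^{k/2})$ |
| Leapfrog play | $\Theta(q^{k/2})$ |
| Our one-projection algorithm, if $n_B,n_N>\sqrt n$ | $\Theta(q^{k/2})$ |

Thus the number that gives the linear rate of greedy play also gives the order of convergence of optimal play.

Moving past a coordinate minimizer is the idea of over-relaxation (Young [22]). Moves that preserve the energy are used in Monte Carlo methods (Adler [1], Creutz [4]). Counting turns is analogous to counting segments near the central path, as in Allamigeon et al. [2]. We do not improve the worst-case number of projections, and our lower bounds do not cover simultaneous moves. As in [20], arithmetic and one-dimensional searches are exact.

## 2. Potential function and the game

Consider

$$\text{LP:}\quad \min\ c^Tx,\ \ Ax=b,\ x\ge0;\qquad\qquad \text{LD:}\quad \max\ b^Ty,\ \ s=c-A^Ty\ge0,$$

with $x\in\mathbb R^n$ and optimal value $z^*$. We assume that:

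(A1) Both problems have interior, that is strictly positive, feasible points.

(A2) $A$ has full row rank.

(A3) Neither objective is constant on its feasible set.

The vectors $x$ and $s$ range over translates of orthogonal complements, so every statement has a mirror image with the players exchanged. We prove only one of the two. We write $X=\operatorname{diag}(x)$, $e$ for the vector of ones, and $P$ for the orthogonal projection onto the null space of $AX$.

Define the errors $u(x)=c^Tx-z^*$ and $v(s)=z^*-b^Ty$. They are positive at interior points, and $x^Ts=u(x)+v(s)$. Let $F(x)=-\sum_j\ln x_j$, and let

$$\rho=n+\nu,\qquad 0<\nu\le n,\qquad\theta=\nu/n.$$

Ye's choice is $\nu=\sqrt n$. The potential is

$$\phi(x,s)=\rho\ln(x^Ts)+F(x)+F(s)=\nu\ln(x^Ts)+n\ln n+\psi(x,s),\tag{1}$$

where $\psi(x,s)=n\ln(x^Ts/n)+F(x)+F(s)\ge0$. Lemma 1 of [20] and $\ln r\le r-1$ give

$$\|Xs/\mu-e\|\le\epsilon<1\quad\Longrightarrow\quad\psi(x,s)\le\frac{\epsilon^2}{2(1-\epsilon)}.\tag{2}$$

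For fixed $s$, the sublevel sets of $\phi(\cdot,s)$ are convex, because $\prod_j x_j^{1/\rho}$ is concave. They are compact, because (1) bounds $x^Ts$ above and $x^Ts\ge v(s)>0$.

A *play* is a sequence of interior feasible pairs $(x^k,s^k)$ in which the players move alternately and $\phi(x^k,s^k)\le\phi(x^0,s^0)$. Each move is a *turn*. Any potential reduction method that updates one side at a time produces a play, once consecutive moves of the same player are merged. We write $g_k=(x^k)^Ts^k$.

Let $(x(\mu),s(\mu))$ be the central path, on which $Xs=\mu e$. Put $U(\mu)=u(x(\mu))$ and $V(\mu)=v(s(\mu))$, so that $U+V=n\mu$. Differentiating $Xs=\mu e$ gives

$$U'=\|Pe\|^2>0,\qquad V'=\|e-Pe\|^2>0,\qquad\frac{d}{d\mu}F(x(\mu))=-\frac{U'(\mu)}\mu.\tag{3}$$

We say that $x$ has *level* $\lambda$ if $u(x)=U(\lambda)$, and likewise for $s$.

The program is *$\kappa$-balanced* on an interval if $U',V'\ge\kappa n$ there. For an example, join any program with its dual: take variables $(x,s)$ and minimize $u(x)+v(s)$. The dual of the joined program is the same program with the two halves exchanged. Hence $U=V$, and it is $\frac12$-balanced on $(0,\infty)$.

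The *best response* to $s$ is the minimizer of $\phi(\cdot,s)$. By stationarity it is $x(\lambda)$ with $\rho\lambda=U(\lambda)+v(s)$. For $s=s(\mu)$ this reads

$$\nu\lambda=V(\mu)-V(\lambda).\tag{4}$$

Thus $\mu/\lambda\ge1+\theta$. If the program is $\kappa$-balanced on $(0,\mu]$, then also $\mu/\lambda\le1+\theta/\kappa$.

**Lemma 1.** *(a) Among the points of level $\mu$, the point $s(\mu)$ is the unique minimizer of $F$.*

*(b) If $u(x)\le U(\mu)$ and $v(s)\ge V(\mu)$, then $\phi(x,s(\mu))\le\phi(x,s)$.*

**Proof.** The arithmetic–geometric mean inequality for the numbers $x_j(\mu)s_j/\mu$ gives

$$F(s)-F(s(\mu))\ge-n\ln\frac{U(\mu)+v(s)}{U(\mu)+V(\mu)}.$$

At level $\mu$ the right side is zero, and equality forces $s=s(\mu)$. This proves (a). For (b), use $\rho\ge n$ and

$$\frac{u(x)+v(s)}{u(x)+V(\mu)}\ge\frac{U(\mu)+v(s)}{U(\mu)+V(\mu)}\ge1.\qquad\square$$

Let $\omega(\Delta)=\Delta-1+e^{-\Delta}$. For $\Delta\ge0$,

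$$\tfrac13\min\{\Delta,\Delta^2\}\le\omega(\Delta)\le\min\{\Delta,\Delta^2\}.\tag{5}$$

**Lemma 2.** *Let $\Delta=|\ln(\mu/\lambda)|$. Then $\psi(x(\lambda),s(\mu))\le n\,\omega(\Delta)$. If the program is $\kappa$-balanced between $\lambda$ and $\mu$, then $\psi(x(\lambda),s(\mu))\ge\kappa^2n\,\omega(\Delta)$.*

**Proof.** Let $\lambda\le\mu$ and $g(t)=U(t)+V(\mu)$. By (3),

$$\psi(x(\lambda),s(\mu))=\int_\lambda^\mu U'(t)\Big(\frac1t-\frac n{g(t)}\Big)dt.$$

Since $g(t)\le n\mu$, the bracket is at most $1/t-1/\mu$. The bracket also equals $(V(\mu)-V(t))/(t\,g(t))$. It is therefore nonnegative, and in the balanced case it is at least $\kappa(1/t-1/\mu)$. Finally, $U'\le n$ and $\int_\lambda^\mu(1/t-1/\mu)\,dt=\omega(\Delta)$. $\square$

## 3. The fastest play

We now let each player optimize its own objective under a ceiling on the potential.

**Leapfrog Play.**

> Given an interior pair, a first mover, and ceilings $\gamma_1,\gamma_2,\ldots\le\phi(x^0,s^0)$;
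> **for** $k=1,2,\ldots$ **do**
> &emsp;**if** it is the primal player's turn **then**
> &emsp;&emsp;$x^k$ minimizes $c^Tx$ subject to $\phi(x,s^{k-1})\le\gamma_k$;
> &emsp;**else**
> &emsp;&emsp;$s^k$ maximizes $b^Ty$ subject to $\phi(x^{k-1},s)\le\gamma_k$;
> **end.**

Unless stated otherwise, every ceiling equals $\phi(x^0,s^0)$. The mover's current position is then always admissible.

Suppose the admissible set at turn $k$ is nonempty. It contains the best response, so the new point has a level $\mu_k$ no larger than that of the best response. The central point of level $\mu_k$ is admissible by Lemma 1(a). It meets the ceiling exactly, since otherwise a smaller level would be admissible. By uniqueness in Lemma 1(a), it is the new point. With (4), we obtain

$$\phi(x^k,s^k)=\gamma_k,\qquad\mu_{k+1}\le\mu_k/(1+\theta),\qquad n\mu_{k+1}\le g_{k+1}\le n\mu_k\quad(k\ge1).\tag{6}$$

So each player jumps over the other along the central path.

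**Theorem 1.** *Let $(\tilde x^k,\tilde s^k)$ be any play with $\phi(\tilde x^k,\tilde s^k)\le\gamma_k$ for all $k\ge1$. The leapfrog play with the same start, first mover and ceilings is well defined, and*

$$u(x^k)\le u(\tilde x^k),\qquad v(s^k)\le v(\tilde s^k)\qquad\text{for all }k.$$

*In particular, with the default ceilings it is the fastest of all plays with that start and first mover.*

**Proof.** The case $k=1$ holds by definition. Suppose the claim holds for $k$ and the primal player moves next. Then $s^k=s(\mu_k)$ and $v(\tilde s^k)\ge V(\mu_k)$. Write $\tilde x=\tilde x^{k+1}$.

If $u(\tilde x)\le U(\mu_k)$, Lemma 1(b) gives $\phi(\tilde x,s^k)\le\gamma_{k+1}$, so $\tilde x$ is admissible. Otherwise $\tilde x^T\tilde s^k>n\mu_k$, and (1) gives

$$\phi(x(\mu_k),s^k)\le\phi(\tilde x,\tilde s^k)\le\gamma_{k+1},$$

so $x(\mu_k)$ is admissible. In both cases some admissible point has error at most $u(\tilde x)$. $\square$

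Theorem 1 also shows that raising the ceilings never slows the leapfrog play. To count its turns, define

$$f(t)=\theta t+\sqrt{\theta t},\qquad T(t)=\int_0^t\frac{dr}{2f(r)}=\frac1\theta\ln\big(1+\sqrt{\theta t}\big).$$

**Lemma 3.** *Let $0=t_0<t_1<\cdots$.*

*(a) If $t_1\ge\theta/2$ and $\omega(t_{k+1}-t_k)\ge\theta t_k/2$ for $k\ge1$, then $T(t_k)\ge(k-1)/16$.*

*(b) If $t_{k+1}-t_k\le C(\theta+f(t_k))$ for $k\ge0$, then $T(t_k)\le(C+\sqrt C)k$.*

**Proof.** (a) By (5), $t_{k+1}-t_k\ge f(t_k)/4$. Since $t_k\ge\theta/2$, we have $f(t_k)/4\le t_k$. Hence $f\le2f(t_k)$ on $[t_k,\,t_k+f(t_k)/4]$, and $T$ grows by at least $1/16$ on this interval.

(b) The function $T$ is concave and subadditive. Thus $T(t_{k+1})\le T(t_k)+C/2+T(C\theta)$, and $T(C\theta)\le\sqrt C$. $\square$

Define $\mu_0$ by $\phi(x^0,s^0)=\nu\ln(n\mu_0)+n\ln n$. For a central start, $\mu_0$ is its parameter and $g_0=n\mu_0$.

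**Theorem 2.** *Let $L\ge1$.*

*(a) From any start, the leapfrog play reaches a gap of at most $2^{-L}n\mu_0$ in $O(T(L))$ turns, with an absolute constant.*

*(b) Suppose the start is central and the program is $\kappa$-balanced on $(0,\mu_0]$. Then every play needs $\Omega(T(L))$ turns to reach this gap, and best responses need $\Theta(L/\theta)$. The constants depend only on $\kappa$.*

**Proof.** Let $t_k=\ln(\mu_0/\mu_k)$ and $\Delta=t_{k+1}-t_k$. As the potential is constant, (1) gives

$$\psi(x^{k+1},s^{k+1})=\nu\ln(n\mu_0/g_{k+1}).\tag{7}$$

(a) The first best response has gap at most $n\mu_0$ by (1), so its level is at most $n\mu_0/\rho$. Hence $t_1\ge\ln(1+\theta)\ge\theta/2$. For $k\ge1$, (6), (7) and Lemma 2 give $n\,\omega(\Delta)\ge\nu t_k$. Apply Lemma 3(a) and $g_{k+1}\le n\mu_k$.

(b) By Theorem 1, it suffices to consider the leapfrog play, with either first mover. We have $g_{k+1}\ge n\mu_{k+1}$. Also $g_{k+1}\ge\kappa n\mu_k$, by the error of the player who did not move. Lemma 2 and (7) yield

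$$\kappa^2\omega(\Delta)\le\theta t_k+\theta\min\{\Delta,\ln(1/\kappa)\}.$$

Using (5) separately for $\Delta\le1$ and $\Delta>1$, we get $\Delta\le C(\theta+f(t_k))$. The required gap forces $t_k\ge L\ln2$, so Lemma 3(b) applies. The claim on best responses follows from the two bounds after (4). $\square$

For $\nu=\sqrt n$ we have $T(L)=\sqrt n\ln(1+\sqrt L/n^{1/4})$. The gain comes from (7). Progress in the gap is stored in $\psi$, and a larger $\psi$ permits a longer jump.

Requiring a constant reduction does not change the bound. From a central start, run the leapfrog play with $\nu=\sqrt n/2$. By (6) the gap is nonincreasing and falls by a factor $1+1/(2\sqrt n)$ or more every two turns. Therefore Ye's potential never increases, and it falls by at least $0.2$ every two turns.

## 4. Further complexity analysis

The central path converges to a strictly complementary optimal pair $(x^*,s^*)$ [9]. Let $B$ and $N$ be the supports of $x^*$ and $s^*$, with sizes $n_B$ and $n_N$. Both are nonempty by (A3). Put

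$$q=(1+\nu/n_B)(1+\nu/n_N).$$

From now on, asymptotic constants may depend on the program and on the start, unless stated otherwise.

We have $u(x)=x^Ts^*$ and $v(s)=s^Tx^*$. Hence $U(\mu)=(n_N+o(1))\mu$ and $V(\mu)=(n_B+o(1))\mu$ as $\mu\to0$. Set $C_0=\sum_N\ln s_j^*-\sum_B\ln x_j^*$ and

$$D(x)=F(x)+n_N\ln\frac{u(x)}{n_N}-C_0,\qquad D^*(s)=F(s)+n_B\ln\frac{v(s)}{n_B}+C_0.$$

Then

$$\phi(x,s)=\rho\ln(u+v)-n_N\ln\frac u{n_N}-n_B\ln\frac v{n_B}+D(x)+D^*(s).\tag{8}$$

Both $D$ and $D^*$ tend to zero along the central path. Comparing $s$ with the central point of its level, we find that for every interior $x$,

$$-o(1)\le D^*(s)\le\psi(x,s)+o(1)\qquad\text{as }v(s)\to0.\tag{9}$$

The left inequality is Lemma 1(a). The right one holds because that central point has the same gap with $x$ and has $\psi\ge0$.

If $u(x)$ is bounded, then $x$ is bounded, and $x_j\le u(x)/s_j^*$ for $j\in N$. So $D(x)$ is bounded below, and likewise $D^*(s)$. By (1) and (8), every pair in a play therefore satisfies

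$$\ln\frac1v\le\Big(1+\frac\nu{n_B}\Big)\ln\frac1u+C,\qquad\ln\frac1u\le\Big(1+\frac\nu{n_N}\Big)\ln\frac1v+C.\tag{10}$$

Here $C$ depends only on the program and on an upper bound for $\phi(x^0,s^0)$.

**Theorem 3.** *On every program and from every start:*

*(a) every play has $\ln(1/g_k)\le O(q^{k/2})$;*

*(b) the leapfrog play has $\ln(1/g_k)=\Theta(q^{k/2})$;*

*(c) best responses have $\ln(1/g_k)=(\frac12+o(1))k\ln q$.*

**Proof.** (a) Apply the two inequalities of (10) alternately.

(b) Let $\ell_k$ be the logarithm of the reciprocal of the mover's error after turn $k$. Suppose turn $k+1$ is a dual turn. It ends with $v=O(u)$ and bounded $D,D^*$, so (8) gives

$$n_B\ell_{k+1}=(n_B+\nu)\ell_k+\phi(x^{k+1},s^{k+1})+O(1).\tag{11}$$

A primal turn gives the same relation with $n_N$. Therefore $\ell_{k+2}=q\ell_k+O(k)$. The error $O(k)$ is more than we need here, but it will be used in Section 6.

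It follows that $\ell_kq^{-k/2}$ converges along each parity. If a limit were zero, summing the recurrence would give $\ell_k=O(k)$ along that parity. Lemma 3(a), applied as in Theorem 2, excludes this. Finally, $\ln(1/g_{k+1})=\ell_k+O(1)$.

(c) By (4), the ratios of successive levels tend alternately to $1+\nu/n_B$ and $1+\nu/n_N$. $\square$

## 5. The primal algorithm with line search

In this section and the next, $\nu=\sqrt n$. For interior $x$ and real $\mu$, let $s_x(\mu)$ minimize $\|Xs-\mu e\|$ over $s\in c+\operatorname{range}(A^T)$. Then

$$Xs_x(\mu)=PXc+\mu(e-Pe).$$

For $\mu>0$, put $p_x(\mu)=Xs_x(\mu)/\mu-e=P(Xc/\mu-e)$. These are the vectors (11) and (10) of [20]. The error $v$ increases along the line $s_x(\cdot)$, with slope $\|e-Pe\|^2$. We define $x_s$ and $p_s$ symmetrically.

We use the following result from [20, Lemma 2 and proof of Theorem 1].

**Ye's alternative.** *Let $\mu=x^Ts/\rho$ and $p=p_x(\mu)$. If $\|p\|<0.43\sqrt{n/(n+0.43^2)}$, then $s_x(\mu)>0$, and replacing $s$ by $s_x(\mu)$ reduces $\phi$ by at least $0.05$. Otherwise, replacing $x$ by $x-0.3Xp/\|p\|$ does so.*

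In the first case, Ye's primal algorithm minimizes $\phi(x,s_x(\lambda))$ over $\lambda\le\mu$. In the second, it minimizes $\phi$ along $-Xp$.

**Lemma 4.** *Suppose $\|p_x(\mu)\|\le0.43$ for some $\mu>0$. Put $p=p_x(\mu)$ and $s=s_x(\mu)$. As $u=u(x)\to0$, the following hold, with constants depending only on the program.*

*(a) We have $\mu=\Theta(u)$, $v(s_x(0))=O(\mu^2)$, and*

$$u=\mu\sum_N(1+p_j)+O(\mu^2),\qquad v(s)=\mu\sum_B(1+p_j)+O(\mu^2).$$

*(b) If $t$ is bounded and $t/\mu\to+\infty$, then $s^+=s_x(t\mu)$ is interior, and*

$$v(s^+)=(1+o(1))\,t\,v(s),\qquad D^*(s^+)=D^*(s)+o(1)\le0.021+o(1),$$

$$\|p_{s^+}(t\mu)\|\le0.19+o(1).$$

*(c) Every minimizer of $\phi(x,\cdot)$ on the line $s_x(\cdot)$ has $v=(1+o(1))\,n_Bu/(n_N+\nu)$.*

**Proof.** We begin with the standard size estimates (compare [7]). All products $x_js_j$ lie in $[0.57\mu,1.43\mu]$. For a fixed interior pair $(\bar x,\bar s)$,

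$$x^T\bar s+s^T\bar x=x^Ts+\bar x^T\bar s.$$

Hence the entries of $x$ and $s$ are $O(1+\mu)$. It follows that $u=x^Ts^*=\Omega(\mu/(1+\mu))$, so $\mu\to0$. Together with $x^Ts^*+s^Tx^*=x^Ts$, this shows that the entries of $x_B,s_N$ are $\Theta(1)$ and those of $x_N,s_B$ are $\Theta(\mu)$.

The matrix $Q=A^T(AX^2A^T)^{-1}AX^2$ is bounded uniformly over positive diagonal $X$ (Stewart [13], Todd [15]). We have

$$s_x(\lambda)=(I-Q)s^*+\lambda QX^{-2}x^*,\qquad X^2(I-Q)s^*=(I-Q^T)X^2s^*.$$

Here $X^{-2}x^*=O(1)$ and $X^2s^*=O(\mu^2)$. So the slope of the line is bounded, and $s_x(0)_B=O(\mu^2)$. For bounded $t$,

$$s_x(t\mu)_B=t\,s_B+O(\mu^2),\qquad s_x(t\mu)_N=s_N+O(\mu).\tag{12}$$

(a) Take $t=0$ in (12). Then use $v(s_x(0))=s_x(0)^Tx^*$, $x^Ts_x(0)=u+v(s_x(0))$ and $x^Ts=u+v(s)$.

(b) Positivity and the two equalities follow from (12). Let $x^+=X(e-p)$. This point is interior and feasible, and $x_j^+s_j/\mu=1-p_j^2$, the usual quadratic effect [12]. By (2) with $\epsilon=0.43^2$, we have $\psi(x^+,s)\le0.021$. Now (9) bounds $D^*(s)$.

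The vector $A_Nx_N^+=A_B(x_B^*-x_B^+)$ lies in the range of $A_B$ and is $O(\mu)$. So there is an $x'$ with $Ax'=b$, $x'_N=0$ and $x'_B=x_B^++O(\mu)$. Put $\hat x=tx^++(1-t)x'$. Then $A\hat x=b$, and (12) gives

$$\hat x_js_j^+/(t\mu)=1-p_j^2+o(1)\qquad\text{for all }j.$$

Since $p_{s^+}(t\mu)$ is the least-squares residual, its norm is at most $0.43^2+o(1)$.

(c) Let $t$ range over a fixed compact subset of $(0,\infty)$. By (b) and (8), $\phi$ equals

$$\rho\ln(1+v/u)-n_B\ln(v/u)$$

up to $o(1)$ and a term independent of $t$. This function is strictly convex in $\ln(v/u)$, and is least at $v/u=n_B/(n_N+\nu)$. By (a), that ratio is attained for $t=\Theta(1)$. Convexity of the sublevel sets of $\phi(x,\cdot)$ excludes minimizers elsewhere on the line. $\square$

At a central point, the slope of $v$ along the line is $V'(\mu)$. Part (a) therefore gives $V'\to n_B$ and $U'\to n_N$. So every program with $n_B,n_N>\kappa n$ is $\kappa$-balanced near zero.

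**Theorem 4.** *Run Ye's primal algorithm from any interior pair.*

*(a) If the program is $\kappa$-balanced on $(0,\infty)$, each iteration divides $v$ by at most $1+C/\sqrt n$, where $C$ depends only on $\kappa$. From a central start, dividing the gap by $2^L$ thus takes $\Omega(\sqrt nL)$ iterations for every $L\ge2\log_2(1/\kappa)$.*

*(b) On every program, the gap after $k$ iterations satisfies $\ln(1/g_k)\le3k\ln q+O(1)$.*

**Proof.** Only dual updates change $v$. Consider one made at $(x,s)$. Let $g=x^Ts$, $\mu=g/\rho$ and $s'=s_x(\mu)$, and let $s''$ be the new dual point.

(a) Every point has a level, since $U$ and $V$ are unbounded. Let $\lambda,\mu',\mu''$ be the levels of $x,s',s''$. Put $\Delta'=|\ln(\mu'/\lambda)|$ and $g'=x^Ts'$, and define $\Delta''$ and $g''$ likewise. Each gap lies between $n$ times the two levels involved, and $g''\ge\kappa n\lambda$.

By (2), $\psi(x,s')\le0.17$. Lemmas 1(a) and 2 then give $\Delta'=O(\theta)$. Since $\phi(x,s'')\le\phi(x,s')$, they also give

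$$\kappa^2n\,\omega(\Delta'')\le0.17+\nu\ln(g'/g'')\le0.17+\nu\Delta'+\nu\min\{\Delta'',\ln(1/\kappa)\}.$$

By (5), $\Delta''=O(\theta)$. Moreover $g'\ge(n-0.43\sqrt n)\mu$, so $g\le(1+O(\theta))g''$. Therefore

$$v(s)-v(s'')=g-g''\le O(\theta)\,n\mu''\le O(\theta)\,v(s'').$$

All constants here depend only on $\kappa$. The last claim follows from $v(s^0)\ge\kappa g_0$ and $v(s^k)\le g_k$.

(b) The gap tends to zero, so Lemma 4 applies to all late updates. For $h\in\{n_B,n_N\}$,

$$1-\frac1{2\sqrt h}\ge\frac1{1+1/\sqrt h}\ge\frac1q.$$

Lemma 4(a) thus gives $u\ge\mu n_N/q$ and $v(s')\ge\mu n_B/q$. It also gives

$$v(s)=\rho\mu-u\le\mu(n_B+2\nu)\le\mu n_B(1+\nu/n_B)^2.$$

On the line, $\phi$ is analytic and nonconstant, with convex sublevel sets. Hence $s''$ is either $s'$ or a minimizer over the whole line. In both cases, using Lemma 4(c) for the second,

$$\frac{v(s)}{v(s'')}\le(1+o(1))\,q\,(1+\nu/n_B)^2(1+\nu/n_N).$$

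This is eventually less than $q^3$. $\square$

## 6. A practical approach

The leapfrog play needs distant points of the central path. When $x$ is central, however, the line $s_x(\cdot)$ is tangent to the dual path, and one projection supplies it. We let the other player jump along this line to the far end of the sublevel set. That player then becomes the *leader*, whose scaling is used next.

The iteration below is written for a primal leader. For a dual leader, exchange $x$ and $s$.

**Leapfrog Algorithm.**

> Given an interior pair $(x,s)$, let the primal player lead;
> **while** $x^Ts\ge2^{-L}$ **do**
> &emsp;compute $s_x(\cdot)$ and $p_x(\cdot)$;
> &emsp;let $J=\{\lambda\in\mathbb R: s_x(\lambda)>0,\ \phi(x,s_x(\lambda))\le\phi(x,s)-0.05\}$;
> &emsp;**if** $J\ne\emptyset$ and $\|p_x(\mu)\|\le0.43$ for some $\mu>0$ **then**
> &emsp;&emsp;set $s=s_x(\min J)$ and pass the lead to the other player (a *leap*);
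> &emsp;**else**
> &emsp;&emsp;set $x=x-0.3Xp/\|p\|$, where $p=p_x(x^Ts/\rho)$;
> **end.**

The set $J$ is empty or a compact interval, and the test on $p_x$ is a quadratic inequality in $1/\mu$. Each iteration thus needs one projection, applied to $Xc$ and $e$, and a one-dimensional search. A leap reduces $\phi$ by exactly $0.05$.

**Theorem 5.** *(a) Every iteration reduces $\phi$ by at least $0.05$. If $\phi(x^0,s^0)\le O(\sqrt nL)$, the algorithm stops in $O(\sqrt nL)$ iterations.*

*(b) Suppose $n_B,n_N>\sqrt n$, and omit the stopping test. From any start, all but finitely many iterations are leaps, and the gap after $k$ iterations satisfies $\ln(1/g_k)=\Theta(q^{k/2})$.*

*(c) Suppose also that $n_B\ge n/4$. There is a $\bar\mu>0$, depending on the program, with the following property. From any central pair with $\mu_0\le\bar\mu$ and for every $L\ge1$, the gap is divided by $2^L$ within $O(T(L))$ iterations, with an absolute constant.*

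**Proof.** If the first case of Ye's alternative holds, the algorithm leaps. So whenever it does not leap, the second case holds. With (1), this proves (a).

For (b) and (c), $o(1)$ refers to the gap tending to zero. The estimates depend only on the program and on an upper bound for the initial potential.

*Step 1: the result of a leap.* Suppose the dual player leaps to $s^+=s_x(t\mu)$, where $\mu$ passes the test. The set $J$ contains the minimizers on the line. Lemma 4(c) and (10) therefore give

$$\Omega\big(u^{1+\nu/n_B}\big)\le v(s^+)\le(1+o(1))\frac{n_Bu}{n_N+\nu}.\tag{13}$$

The error $v(s_x(t\mu))$ is affine in $t$. It is $O(\mu^2)$ at $t=0$ and $\Theta(\mu)$ at $t=1$. Since $\nu<n_B$, (13) shows that $t$ is bounded and $t=\Omega(\mu^{\nu/n_B})$, so $t/\mu\to+\infty$. By Lemma 4(b), the new leader passes the test and has $D^*\le0.021+o(1)$.

*Step 2: a leap is followed by a leap.* Suppose the leader $x$ has just arrived by a leap, and let $\sigma=v/(u+v)$. The mirror image of (13) gives $\sigma\ge(n_B+\nu)/\rho-o(1)$.

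For fixed $u$, the part of (8) that depends on $v$, apart from $D^*$, is

$$-n_B\ln\sigma-(\rho-n_B)\ln(1-\sigma)+\text{constant}.$$

It is least at $\sigma=n_B/\rho$. By Pinsker's inequality, it exceeds its minimum by at least

$$2\rho(\sigma-n_B/\rho)^2.\tag{14}$$

This is at least $2\nu^2/\rho-o(1)\ge1-o(1)$. By Lemma 4, the line contains a point with $\sigma=n_B/\rho$ and $D^*\le0.021+o(1)$. The current $s$ has $D^*\ge-o(1)$ by (9). Hence $J\ne\emptyset$, and the next iteration is a leap.

*Step 3: the leaps lengthen.* Start from a leap made at a sufficiently small gap, and number the leaps from $0$. Let $m_k$ be the mover's value of $u/n_N$ or $v/n_B$ after leap $k$. Let $G_k$ and $\psi_k$ be the gap and the value of $\psi$ at that time.

Since $n_B,n_N<n$, (13) gives

$$m_{k+1}\le m_k/(1+\theta),\qquad G_{k+1}\le nm_k\le nm_0\le G_0.$$

Also, $G_0$ is at most a constant times the gap before leap $0$. So the gaps stay small, and Steps 1 and 2 apply at every later iteration.

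Put $t_k=\ln(m_0/m_k)$. Each leap reduces $\phi$ by exactly $0.05$, so (1) gives

$$\psi_{k+1}\ge\nu t_k-0.05(k+1).$$

On the other hand, (8) says that

$$\psi=n\ln\frac{u+v}n-n_N\ln\frac u{n_N}-n_B\ln\frac v{n_B}+D+D^*.$$

Using $\ln(1+r)\le r$ and Step 1 for both players, we get $\psi_{k+1}\le n\,\omega(t_{k+1}-t_k)+0.05$. Since $\nu t_k\ge k\nu\ln(1+\theta)\ge k\ln2$, it follows that

$$\omega(t_{k+1}-t_k)\ge\theta t_k/2\qquad(k\ge1).$$

Lemma 3(a) now gives $T(t_k)\ge(k-1)/16$, while $G_{k+1}\le e^{-t_k}G_0$.

*Step 4: conclusion.* For (b), the potential tends to $-\infty$, so the gap tends to zero. With one player fixed, the potential is bounded below. Hence leaps occur infinitely often, and Step 3 eventually applies. Relation (11) holds with $\phi=O(k)$, and Step 3 excludes $\ell_k=O(k)$. The proof of Theorem 3(b) then gives the stated order.

For (c), the start has $p_x(\mu_0)=0$, $s_x(\mu_0)=s^0$ and $\sigma=n_B/n+o(1)$. By Lemma 4(b) and (14), the line offers a reduction of at least

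$$\frac{2\nu^2n_B^2}{n^2\rho}-o(1)\ge\frac1{16}-o(1)>0.05.$$

So the first iteration is a leap, and by (13) it lowers the gap. Step 3 completes the proof. $\square$

The order in (b) is optimal by Theorem 3(a), even among methods that spend unlimited work on each move. If $n_B,n_N>n/4$ and $\bar\mu$ is small enough, the bound in (c) is optimal up to a constant by Theorem 2(b).

For a nondegenerate program with $m$ equations, the hypothesis of (b) reads $\sqrt n<m<n-\sqrt n$. Any program with $n\ge3$ satisfies the hypotheses of both (b) and (c) after it is joined with its dual, because the joined program has equal partition sizes.

## 7. Concluding remarks

We determined the fastest play of the primal–dual potential game and the number of turns it needs. The potential certifies progress, but minimizing it discards the separation between the players that makes long moves possible. In the fastest play, each player stays on its own central path, while the pair stays as far from centered as the potential allows.

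Ye's projection is enough to attain the optimal order when $n_B,n_N>\sqrt n$. Our proof of this is local, and away from the solution we have only the $O(\sqrt nL)$ guarantee. It remains open how much leaping gains on curved parts of the path, and what order one projection per iteration can reach when $n_B$ or $n_N$ is at most $\sqrt n$.
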